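# Drift-diffusion on metric graphs with rough velocities: the exact range of well-posedness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the equation $\partial_t\rho=\partial_x(\varepsilon\,\partial_x\rho-\nu f(\rho))$ is well posed on a finite metric graph with Kirchhoff, inflow and outflow conditions. Let $\nu\in L^q(0,T;L^p)$, and let $f$ be $\alpha$-Hölder continuous with $f(0)=f(1)=0$. We prove existence, uniqueness and $L^1$-contraction for bounded weak solutions whenever
$$p>1,\qquad \frac1p+\frac1q\le1,\qquad \alpha\ge\frac1p .$$
For every other triple $(p,q,\alpha)$ we show that uniqueness fails. The result includes velocities that are not square integrable and nonlinearities that are merely continuous. Its proof rests on splitting test functions by means of a double obstacle problem.

## 1. Introduction

Crowded transport through a network, of vehicles on roads or of cargo along cellular filaments, is often modelled by drift-diffusion equations on the edges of a metric graph. Blechschmidt et al. (2025) learn the solution operator of such a model and use it to recover velocities from measurements. Their Theorem 2.2 asserts existence and uniqueness in the energy space for one constant velocity per edge and bounded inflow and outflow rates. Their entropy argument concerns existence and is written for $f(\rho)=\rho(1-\rho)$. If the unknown velocity varies in space and time, one needs to know on which function spaces the solution operator is defined.

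On star graphs, Coclite & Garavello (2010) and Andreianov et al. (2017) treat viscous conservation laws with Lipschitz fluxes that do not depend on $(t,x)$. Kumari et al. (2026) allow a bounded variable drift in the Fokker–Planck equation. In Euclidean domains, the classical approach to $L^1$-contraction uses a regularized sign of the difference of two solutions (Alt & Luckhaus, 1983; Otto, 1996). For our equation it requires $\nu\in L^2$ and $\alpha\ge1/2$. Square integrability is also the natural threshold in Le Bris & Lions (2008), Fehrman & Gess (2023) and the survey of Bonicatto et al. (2023). Non-uniqueness is known for rough divergence-free drifts (Modena & Sattig, 2020; Cheskidov & Liu, 2026; Lü, 2026), a mechanism that needs at least two dimensions.

The condition $d/p+1/q\le1$ is familiar from Aleksandrov-type maximum principles (Nazarov, 2015; Krylov, 2020). These can be applied to the primitive of $\rho$ on a single interval, so we claim no novelty for the interval with closed ends, Lipschitz $f$ and $2\le p<\infty$. For $p<q$, however, the mixed norm in these estimates is taken in the opposite order, and at a branching vertex there is no single primitive to compare.

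This paper contributes the following.

- We prove well-posedness on every finite graph along the whole curve $q=p/(p-1)$, $\alpha=1/p$, $1<p\le\infty$, with integrable vertex rates. The classical argument reaches only the point $p=2$ of this curve.
- We show that the range is exact, endpoints included. For $1/p+1/q>1$, uniqueness fails even for $f(\rho)=\rho(1-\rho)$.
- We deduce that the solution depends continuously on the velocity in the weak topology, so that regularized identification problems have minimizers.

## 2. Drift-diffusion with rough velocities

Let $\Gamma$ be a finite connected metric graph with vertex set $\mathcal V$ and edge set $\mathcal E$. Each edge is identified with an interval $[0,\ell_e]$, and $n_e(v)=\pm1$ is its outer normal at the endpoint $v$. On the edges we consider
$$\partial_t\rho+\partial_xJ=0,\qquad J=-\varepsilon\,\partial_x\rho+\nu(t,x)f(\rho),\qquad \rho(0)=u^{\rm init},\tag{2.1}$$
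with $\varepsilon>0$. The density is continuous at each vertex, and
$$\sum_{e\in\mathcal E_v}J_e(v)\,n_e(v)=-a_v(t)(1-\rho(t,v))+b_v(t)\rho(t,v).\tag{2.2}$$
Here $\mathcal E_v$ denotes the edges at $v$, and $a_v,b_v$ are the inflow and outflow rates. The choice $a_v=b_v=0$ gives the Kirchhoff condition.

We call the data *admissible* if $0\le u^{\rm init}\le1$ and $0\le a_v,b_v\in L^1(0,T)$. For $0\le\alpha\le1$, let $\mathcal F_\alpha$ be the set of $\alpha$-Hölder functions on $[0,1]$ that vanish at $0$ and $1$, where $\alpha=0$ means continuous. We write $L^q_tL^p_x$ for the measurable $\nu$ with $\|\nu(\cdot)\|_{L^p(\Gamma)}\in L^q(0,T)$, and $p'$ for the conjugate exponent. Functions in $H^1(\Gamma)$ are continuous at the vertices, and
$$W(0,T)=L^2(0,T;H^1(\Gamma))\cap H^1(0,T;H^1(\Gamma)^*).$$

Let $\mathcal T$ consist of all $\varphi\in C([0,T]\times\Gamma)$ that are smooth on each $[0,T]\times[0,\ell_e]$, vanish at $t=T$, and satisfy $\sum_{e\in\mathcal E_v}n_e(v)\partial_x\varphi_e(t,v)=0$ at every vertex.

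**Definition 2.1.** A *bounded weak solution* is a function $\rho\in L^1(0,T;C(\Gamma))$ with $0\le\rho\le1$ such that, for all $\varphi\in\mathcal T$,
$$-\int_0^T\!\!\int_\Gamma\big[\rho(\partial_t\varphi+\varepsilon\partial_{xx}\varphi)+\nu f(\rho)\partial_x\varphi\big]=\int_\Gamma u^{\rm init}\varphi(0)+\sum_v\int_0^T\big[a_v(1-\rho(v))-b_v\rho(v)\big]\varphi(v)\,dt.\tag{2.3}$$

By (2.3), such a solution has a representative that is weakly continuous in time. We always use this representative.

**Theorem 2.2.** *Let $p,q\in[1,\infty]$ and $\alpha\in[0,1]$ satisfy*
$$p>1,\qquad \frac1p+\frac1q\le1,\qquad\alpha\ge\frac1p.\tag{2.4}$$
*Let $\nu\in L^q_tL^p_x$ and $f\in\mathcal F_\alpha$.*

*(i) For all admissible data there is exactly one bounded weak solution.*

*(ii) The solutions $\rho,\tilde\rho$ for two sets of admissible data satisfy, for every $t\in[0,T]$,*
$$\begin{aligned}\|(\rho-\tilde\rho)_+(t)\|_{L^1}&+\sum_v\int_0^t(a_v+b_v)(\rho-\tilde\rho)_+(v)\,d\tau\\&\le\|(u^{\rm init}-\tilde u^{\rm init})_+\|_{L^1}+\sum_v\int_0^t\big[(a_v-\tilde a_v)_++(\tilde b_v-b_v)_+\big]d\tau.\end{aligned}\tag{2.5}$$

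*(iii) If $\nu$ and the rates are square integrable, then $\rho\in W(0,T)$, and $\rho$ satisfies the variational form of (2.1)–(2.2) with test functions in $H^1(\Gamma)$.*

The proof is given in Appendix A.

**Remark 2.3.** This contains the theorem of Blechschmidt et al. (2025), since every variational solution with values in $[0,1]$ satisfies (2.3). These bounds are automatic in $W(0,T)$ if $f$ is extended by zero, or if $f(\rho)=\rho(1-\rho)$ on $\mathbb R$ and $\nu$ is bounded. To see this, test with $-\rho_-$ and $(\rho-1)_+$, and apply Gronwall's lemma using $\|\rho(\cdot)\|_\infty\in L^2(0,T)$.

## 3. Sharpness

None of the conditions in (2.4) can be relaxed, even for nonnegative $f$ and constant data.

**Theorem 3.1.** *Let $u^{\rm init}\equiv1/2$ and let all rates vanish. In each of the following cases there are two distinct bounded weak solutions.*

*(a) On every graph, if $\alpha<1/p$: for some nonnegative $f\in\mathcal F_\alpha$ and some $\nu\in L^\infty_tL^p_x$.*

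*(b) On every graph: for $f(\rho)=\rho(1-\rho)$ and some $\nu$ that belongs to $L^q_tL^p_x$ for all $p,q\ge1$ with $1/p+1/q>1$.*

*(c) On every interval: for some nonnegative $f\in\mathcal F_1$ and some $\nu\in L^\infty_tL^1_x$.*

*Consequently, the problem is well posed for all finite graphs, all $\nu\in L^q_tL^p_x$, all $f\in\mathcal F_\alpha$ and all admissible data if and only if (2.4) holds.*

In (b), the velocity forms a nearly impermeable wall at all times outside a Cantor set. One solution moves mass through the wall at the exceptional times, while the other lets almost none through. Appendix B contains the constructions.

## 4. Parameter identification

**Corollary 4.1.** *Assume (2.4) with $p,q<\infty$, and let $f\in\mathcal F_\alpha$. If $\nu_n\rightharpoonup\nu$ in $L^q_tL^p_x$ and the admissible data converge weakly in $L^1$, then the solutions converge in $L^s(0,T;C(\Gamma))$ for all $s<\infty$. In particular, for fixed rates, finitely many sensor positions $x_i$, measurements $\rho_i^{\rm meas}\in L^2(0,T)$ and $\lambda>0$, the functional*
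$$\sum_i\int_0^T|\rho(t,x_i)-\rho_i^{\rm meas}(t)|^2\,dt+\lambda\|\nu\|_{L^q_tL^p_x}^q$$
*attains its minimum over $\nu$ and $0\le u^{\rm init}\le1$.*

*Proof.* Lemma A.2 and uniqueness give convergence for $s=1$. The bounds $0\le\rho\le1$ extend it to finite $s$. The direct method then yields a minimizer, because $L^q_tL^p_x$ is reflexive. ∎

## 5. Conclusion

Condition (2.4) describes exactly on which mixed Lebesgue spaces of velocities the model has a solution operator. This operator is order preserving in the initial datum, and its $L^1$ stability constant is independent of the graph, the velocity and the diffusion constant. Our counterexamples use velocities that change sign. We do not know whether the range can be enlarged for nonnegative velocities.

## A. Proof of Theorem 2.2

After rescaling time we have $\varepsilon=1$. We put $\mathcal L=-\partial_t-\partial_{xx}$ and $z_\pm=\max(\pm z,0)$. Double integrals are taken over $(0,T)\times\Gamma$, with respect to $dx\,dt$ unless another measure is shown.

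### A.1 The linear problem and existence

Let $P_t$ be the heat semigroup with continuity and Kirchhoff conditions. Its kernel is symmetric and is given by the path formula (Roth, 1984; Kostrykin et al., 2007)
$$k_t(x,y)=\sum_{\mathsf p}c_{\mathsf p}(4\pi t)^{-1/2}e^{-|\mathsf p|^2/(4t)}.$$
The sum runs over the paths from $x$ to $y$ that turn only at vertices. Each passage through $v$ contributes a factor $2/\deg v$ to $c_{\mathsf p}$, and each reflection a factor $2/\deg v-1$. Thus $|c_{\mathsf p}|\le1$. There are at most $C^{n+1}$ paths with $n$ vertex visits, each of length at least $\max\{d(x,y),(n-1)\min_e\ell_e\}$. Summation gives
$$|k_t(x,y)|+\sqrt t\,|\partial_xk_t(x,y)|\le Ct^{-1/2}e^{-d(x,y)^2/(Ct)},\qquad0<t\le T.\tag{A.1}$$

To treat edges and vertices together, let $\mu=dx+\sum_v\delta_v$. For $g\in L^\infty_tL^1(\mu)$, define its *potential*
$$\psi(t,x)=\int_t^T\!\!\int_\Gamma k_{\tau-t}(x,y)g(\tau,y)\,d\mu(y)\,d\tau.$$
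By (A.1), $\psi$ is continuous and $\partial_x\psi\in L^\infty_tL^s_x$ for all $s<\infty$. Finite measures belong to $H^1(\Gamma)^*$, so $\psi$ is the solution in $W(0,T)$ of $\mathcal L\psi=g\mu$, $\psi(T)=0$. Each $\varphi\in\mathcal T$ is the potential of $\mathcal L\varphi$, to which we assign the value zero at the vertices.

**Lemma A.1.** *Let $p>1$, $w_0\in L^1(\Gamma)$, $h\in L^1_tL^p_x$ and $\gamma_v\in L^1(0,T)$. There is exactly one $w\in L^1(0,T;C(\Gamma))$ with*
$$\iint w\,\mathcal L\varphi=\int w_0\varphi(0)+\iint h\,\partial_x\varphi+\sum_v\int_0^T\gamma_v\varphi(v)\,dt\qquad(\varphi\in\mathcal T).\tag{A.2}$$
*The linear map $(w_0,h,\gamma)\mapsto w$ is compact. Moreover, (A.2) holds when $\varphi$ is the potential of any $g\in L^\infty_tL^1(\mu)$, with left-hand side $\iint wg\,d\mu\,dt$.*

*Proof.* We may assume $p<\infty$. Set
$$w(t)=P_tw_0+\int_0^t\Big[\int_\Gamma\partial_yk_{t-\tau}(\cdot,y)h(\tau,y)\,dy+\sum_vk_{t-\tau}(\cdot,v)\gamma_v(\tau)\Big]d\tau.$$
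At time lag $\tau$, the three kernels map into $C(\Gamma)$ with norm at most $C\tau^{-1/2-1/(2p)}$, which is integrable. Fubini's theorem gives the identity for all potentials. Uniqueness follows by testing with products of functions of time and Laplace eigenfunctions.

The contribution of the lags below $\tau_0$ has operator norm tending to zero with $\tau_0$. Both $P_\tau$ and $\partial_\tau P_\tau$ are uniformly bounded from $L^2$ to $H^1$ for $\tau\ge\tau_0/2$. Hence the remaining part maps boundedly into $BV(0,T;H^1(\Gamma))$, which embeds compactly in $L^1(0,T;C(\Gamma))$. ∎

**Lemma A.2.** *Let $p>1$, $f\in\mathcal F_0$ and $\nu\in L^1_tL^p_x$.*

*(i) Suppose that $\nu_n$ is bounded in $L^1_tL^p_x$, that $\nu_n\rightharpoonup\nu$ in $L^1$, and that the admissible data converge weakly in $L^1$. Then any corresponding bounded weak solutions have a subsequence that converges to a solution of the limit problem, in $L^1(0,T;C(\Gamma))$ and weakly at every time.*

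*(ii) A bounded weak solution exists for all admissible data.*

*Proof.* (i) Lemma A.1 gives a subsequence that converges in $L^1(0,T;C(\Gamma))$ and, for almost every $t$, uniformly. The product of a weakly $L^1$-convergent sequence and a bounded, almost everywhere convergent sequence converges weakly in $L^1$. We can therefore pass to the limit in (2.3), and in its version on $(0,t)$ for each $t$.

(ii) By (i) and truncation, we may assume that $\nu$ and the rates are bounded. For $\rho\in L^1(0,T;C(\Gamma))$ put $\hat\rho=\min(1,\rho_+)$, and solve (A.2) with
$$w_0=u^{\rm init},\qquad h=\nu f(\hat\rho),\qquad\gamma_v=a_v(1-\hat\rho(v))-b_v\hat\rho(v).$$
The map $\rho\mapsto w$ is continuous and has relatively compact range. Schauder's theorem gives a fixed point, which lies in $W(0,T)$ by linear theory. Testing with $-\rho_-$ and $(\rho-1)_+$, and using $f(0)=f(1)=0$, shows that $0\le\rho\le1$. ∎

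### A.2 A Kato inequality

Fix $1<p\le\infty$ and put $X=L^{p'}_tL^p_x$. For $p<\infty$ let $\omega(z)=z^{1/p}$. For $p=\infty$ let $\omega:[0,1]\to[0,1]$ be any continuous nondecreasing function with $\omega(0)=0$. In this subsection, $w$ solves (A.2) and
$$|w|\le1,\qquad |h|\le\bar\nu\,\omega(|w|),\qquad0\le\bar\nu\in X.\tag{A.3}$$
Using Borel representatives, define
$$S^+=\{w>0\}\cup\{(t,v):v\in\mathcal V,\ w(t,v)=0,\ \gamma_v(t)>0\},$$
and let $S^-$ be its complement. For the potential $\psi$ of $g$, set
$$D^\pm(\psi)=\iint w_\pm g\,d\mu\,dt\mp\iint1_{S^\pm}h\,\partial_x\psi\mp\sum_v\int_0^T1_{S^\pm}(t,v)\gamma_v\psi(v)\,dt-\int(w_0)_\pm\psi(0).$$
By Lemma A.1, $D^+=D^-$. We denote this linear functional by $D$.

**Proposition A.3.** *We have $D(\theta)\le0$ for every nonnegative $\theta\in\mathcal T$.*

The function $w$ need not have finite energy, so no chain rule is available. Instead we split $\theta$ into two parts, and evaluate one with $D^+$ and the other with $D^-$. The splitting solves a double obstacle problem, which we treat by the usual penalization.

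**Lemma A.4.** *Let $0\le\theta\in\mathcal T$ and $0<m\in L^\infty_tL^1(\mu)$, with $m\ge|\mathcal L\theta|$. There are functions $g^\pm$ with $|g^\pm|\le2m$ whose potentials satisfy*
$$\psi^++\psi^-=\theta,\qquad\psi^\pm\ge0,\qquad g^\pm\le-m\,1_{\{\psi^\pm>0\}}\quad\text{on }S^\pm.$$

*Proof.* Let $H_\eta(z)=\min(1,z_+/\eta)$. We seek $\psi^+_\eta$ as the potential of
$$g^+_\eta=-mH_\eta(\psi_\eta^+)\ \text{ on }S^+,\qquad g_\eta^+=\mathcal L\theta+mH_\eta(\theta-\psi_\eta^+)\ \text{ on }S^-.$$
Since $|k_t|\le Ct^{-1/2}$, this is a fixed point problem for a contraction on $C([0,T]\times\Gamma)$, equipped with an exponentially weighted norm. Put $\psi_\eta^-=\theta-\psi_\eta^+$ and $g_\eta^-=\mathcal L\theta-g_\eta^+$. These satisfy the same equations with the superscripts exchanged.

Where $\psi_\eta^+<-\eta$, we have $g_\eta^+=0$ on $S^+$ and $g_\eta^+=\mathcal L\theta+m\ge0$ on $S^-$. Testing with $-(\psi_\eta^++\eta)_-$ therefore gives $\psi_\eta^+\ge-\eta$. Likewise $\psi_\eta^-\ge-\eta$.

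Along a sequence $\eta\to0$, the bounded functions $g_\eta^\pm/m$ converge weakly-* in $L^\infty(d\mu\,dt)$. Call the limits $g^\pm/m$. The potentials converge at every point, because $k_{\tau-t}(x,y)m(\tau,y)$ is integrable in $(\tau,y)$. Hence $\psi^\pm\ge0$. Finally, $g_\eta^\pm\le0$ on $S^\pm$, and $g_\eta^\pm\to-m$ pointwise on $S^\pm\cap\{\psi^\pm>0\}$. ∎

For small $r>0$, divide the edges into cells $I$ with lengths in $[r/2,r]$. Write
$$N_I(t)=\|\bar\nu(t)\|_{L^p(I)},\qquad N(t)=\|\bar\nu(t)\|_{L^p(\Gamma)}.$$
For $p<\infty$, put $E_I=N_I^{p'}$. For $p=\infty$, choose $C_\kappa$ with $\omega(z)\le\kappa+C_\kappa\sqrt z$ and $C_1=0$, and put
$$E_I=\inf_{0<\kappa\le1}\big(\kappa N+C_\kappa^2rN^2\big).$$
In both cases,
$$E_I\le N^{p'}\in L^1(0,T),\qquad\max_IE_I(t)\to0\quad\text{as }r\to0,\text{ for almost every }t.\tag{A.4}$$

**Lemma A.5.** *Let $\theta\in\mathcal T$ satisfy $0\le\theta\le1$ and $|\mathcal L\theta|\le\Lambda r^{-2}$, where $\Lambda\ge1$. Let $\mathcal I$ be the set of cells on which $\theta$ does not vanish for all times. Then*
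$$D(\theta)\le C\sum_{I\in\mathcal I}\int_0^TE_I\,dt+\mathcal R(r),$$
*where $C=C(\Gamma,T,p,\Lambda)$, and $\mathcal R(r)\to0$ as $r\to0$, independently of $\theta$.*

*Proof.* Apply Lemma A.4 with
$$m=\frac\Lambda{r^2}+\frac{\bar\nu^p}{rN_I^p}\quad\text{in }I,\qquad m=\frac1r\quad\text{at the vertices}.$$
The second summand is omitted if $p=\infty$ or $N_I=0$. For almost every $t$, each cell and each vertex carries mass at most $C/r$ with respect to $|g^\pm|\mu$.

We first show that
$$\|\partial_x\psi^\pm(t)\|_{L^s(I)}\le C_s\,r^{-1+1/s},\qquad1\le s<\infty.\tag{A.5}$$
Extend $\psi^\pm$ and $g^\pm$ by zero beyond $T$, and write
$$\psi^\pm(t)=P_{r^2}\psi^\pm(t+r^2)+\int_0^{r^2}P_\tau\big(g^\pm(t+\tau)\mu\big)\,d\tau.$$
Since $0\le\psi^\pm\le1$, the gradient of the first term is at most $C/r$. For $\tau\le r^2$, (A.1) gives
$$\|\partial_xk_\tau(\cdot,y)\|_{L^s(I)}\le C\tau^{-1+1/(2s)}e^{-d(y,I)^2/(Cr^2)}.$$
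The exponential factors have a bounded sum over all cells and vertices. By Minkowski's inequality, the second term therefore contributes at most $Cr^{-1}\int_0^{r^2}\tau^{-1+1/(2s)}d\tau$. This proves (A.5).

Now use $D(\theta)=D^+(\psi^+)+D^-(\psi^-)$. The initial terms are nonpositive. So are the vertex terms at times when $w(t,v)=0$, by the definition of $S^\pm$. Moreover, $\partial_x\psi^\pm=0$ almost everywhere on $\{\psi^\pm=0\}$. Consequently,
$$D(\theta)\le\sum_\pm\iint_{S^\pm\cap\{\psi^\pm>0\}}\big(|h||\partial_x\psi^\pm|-m|w|\big)+\mathcal R(r),$$
where
$$\mathcal R(r)=\sum_v\int_{\{t:\,w(t,v)\ne0\}}\big(|\gamma_v|-|w(t,v)|/r\big)_+\,dt.$$
Dominated convergence gives $\mathcal R(r)\to0$. Only cells in $\mathcal I$ contribute to the double integral, since $\psi^\pm\le\theta$.

For $p<\infty$, Young's inequality yields, in $I$,
$$\bar\nu|w|^{1/p}|\partial_x\psi^\pm|\le\frac{\bar\nu^p}{rN_I^p}|w|+r^{p'/p}N_I^{p'}|\partial_x\psi^\pm|^{p'}.$$
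The first term is absorbed by $m|w|$. By (A.5), the second has integral at most $CN_I^{p'}$ over $I$. For $p=\infty$ we use instead
$$|h||\partial_x\psi^\pm|\le r^{-2}|w|+\kappa N|\partial_x\psi^\pm|+C_\kappa^2r^2N^2|\partial_x\psi^\pm|^2,$$
together with (A.5) for $s=1$ and $s=2$. ∎

For $p<2$ this estimate suffices on the whole graph. For $p\ge2$ we use it only near the vertices. Inside the edges we argue by Holmgren's duality method, using that the dual equation does not increase total variation in one dimension.

**Lemma A.6.** *Let $p\ge2$. If $\theta\in\mathcal T$ satisfies $0\le\theta\le1$ and has spatial support in a compact subset of one open edge $e$, then $D(\theta)\le0$.*

*Proof.* Put
$$z=\theta w,\qquad\sigma=1_{\{w>0\}},\qquad F_0=w\,\mathcal L\theta-h\,\partial_x\theta,\qquad F_1=\theta h+2w\,\partial_x\theta.$$
Then $F_0=0$ almost everywhere on $\{z=0\}$. Since $\theta\ge0$ is smooth and compactly supported in $x$, we have $|\partial_x\theta|^2\le C\theta$. Hence
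$$|F_1|\le\tilde\nu\,\tilde\omega(|z|),\qquad\tilde\nu=\bar\nu+C.$$
Here $\tilde\omega(s)=s^{1/p}$ for $2\le p<\infty$. For $p=\infty$ we take $\tilde\omega(s)=\omega(\sqrt s)+\sqrt s$, and use $\min(\theta,|w|)\le\sqrt{|z|}$.

Identify the two ends of $e$. For $\lambda,n>0$, $0<\delta<1$ and a smooth periodic function $0\le\zeta\le1$, solve
$$\mathcal L\phi=\beta\,\partial_x\phi+\lambda(\zeta-\phi),\qquad\phi(T)=0,\qquad\beta=\frac{F_1}z1_{\{|z|>\delta,\ \tilde\nu\le n\}}.$$
As $\beta$ is bounded, $\partial_t\phi$ and $\partial_{xx}\phi$ lie in every $L^s$ with $s<\infty$, the gradient is bounded, and $0\le\phi\le1$.

We estimate $Y=\|\partial_x\phi\|_{L^p_tL^{p'}_x}$. The function $u=\partial_x\phi$ solves $\mathcal Lu+\lambda u=\partial_x(\beta u)+\lambda\partial_x\zeta$. Test with $u/\sqrt{u^2+\eta^2}$ and let $\eta\to0$. The drift term vanishes by dominated convergence, and we obtain
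$$\sup_t\|u(t)\|_1\le M:=\sup_t\|\partial_x\zeta(t)\|_1.$$
Thus $Y\le M$ if $p=\infty$. For $p<\infty$, interpolation and testing the equation for $\phi$ with $\phi$ give
$$Y^p\le M^{p-2}\iint u^2\le M^{p-2}\big(\|\beta\|_XY+\lambda T\ell_e\big).$$
Since $\|\beta\|_X\le\delta^{1/p-1}\|\tilde\nu\|_X$, in both cases
$$Y\le C\delta^{-1/p},\tag{A.6}$$
with $C$ independent of $n$ and $\delta$.

The product $\theta\phi$ is the potential of a bounded function. Lemma A.1 therefore gives
$$\iint\big(\phi F_0+z\,\mathcal L\phi-F_1\partial_x\phi\big)=\int w_0\theta(0)\phi(0)\le\int(w_0)_+\theta(0).$$
We have $D(\theta)=\iint\sigma F_0-\int(w_0)_+\theta(0)$ and $z(\sigma-\phi)=|z||\sigma-\phi|$. It follows that
$$\begin{aligned}D(\theta)&\le\iint\big[(\sigma-\phi)(F_0-\lambda z)+\lambda z(\sigma-\zeta)+(F_1-\beta z)\partial_x\phi\big]\\&\le\iint(|F_0|-\lambda|z|)_++\lambda\|\sigma-\zeta\|_{L^1}+\|F_1-\beta z\|_X\,Y.\end{aligned}$$

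First let $n\to\infty$. Then $\|\tilde\nu1_{\{\tilde\nu>n\}}\|_X\to0$, also when $p=\infty$. By (A.6), the limit superior of the last term is at most $C\|\tilde\nu1_{\{0<|z|\le\delta\}}\|_X$ for $p<\infty$, and at most $C\tilde\omega(\delta)$ for $p=\infty$. Both bounds vanish as $\delta\to0$. Next let $\zeta\to\sigma$ in $L^1$, and finally let $\lambda\to\infty$. ∎

*Proof of Proposition A.3.* We may assume $\theta\le1$. If $p<2$, then $p'>p$, and
$$\sum_IN_I^{p'}\le\big(\max_IN_I\big)^{p'-p}N^p\le N^{p'}.$$
The middle expression tends to zero for almost every $t$. Lemma A.5 and dominated convergence prove the claim.

If $p\ge2$, choose a smooth cutoff $0\le\chi_r\le1$ that equals one within distance $r$ of $\mathcal V$, vanishes beyond distance $2r$, and satisfies $|\partial_x^i\chi_r|\le Cr^{-i}$ for $i=1,2$. Lemma A.6, applied on each edge, gives $D(\theta)\le D(\theta\chi_r)$. The support of $\chi_r$ meets a number of cells that is bounded independently of $r$. Hence Lemma A.5 and (A.4) give $\limsup_{r\to0}D(\theta\chi_r)\le0$. ∎

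### A.3 Completion of the proof

*Proof of Theorem 2.2.* Existence is Lemma A.2. For two bounded weak solutions, $w=\rho-\tilde\rho$ solves (A.2) with $h=\nu(f(\rho)-f(\tilde\rho))$ and
$$\gamma_v=-(a_v+b_v)w(v)+(a_v-\tilde a_v)(1-\tilde\rho(v))+(\tilde b_v-b_v)\tilde\rho(v).$$
Condition (2.4) implies (A.3). For $p=\infty$, one takes for $\omega$ a multiple of the modulus of continuity of $f$. Moreover,
$$1_{S^+}\gamma_v\le-(a_v+b_v)w_+(v)+(a_v-\tilde a_v)_++(\tilde b_v-b_v)_+.$$
Proposition A.3, with $\theta$ depending only on time, gives (2.5) for almost every $t$. Weak continuity and lower semicontinuity extend it to every $t$. Uniqueness is a special case.

Under the assumptions of (iii), $\rho$ solves a linear heat equation with right-hand side in $L^2(0,T;H^1(\Gamma)^*)$. This equation has a variational solution in $W(0,T)$, which equals $\rho$ by Lemma A.1. ∎

## B. Proof of Theorem 3.1

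By rescaling space and time, we may assume that $\varepsilon=1$, that $T\ge1$, and that one edge is $[-L,L]$ with $L\ge30$. It suffices to work on $0\le t\le1$. Afterwards we set $\nu=0$ and continue both solutions by the heat flow.

### B.1 The Hölder exponent

Choose $s\in(\alpha,1/p)$ and an integer $n\ge2/(1-s)$. Put
$$f(\rho)=\rho(1-\rho)|\rho-\tfrac12|^s,\qquad V=\kappa t^n(1-x^2)_+^n,\qquad\rho=\tfrac12-\partial_xV,$$
with $\kappa>0$ so small that $|\partial_xV|\le1/4$, and with $V=0$ on the other edges. Define $\nu=(\partial_tV-\partial_{xx}V)/f(\rho)$ where $\partial_xV\ne0$, and $\nu=0$ elsewhere. For $|x|<1$,
$$|\nu|\le Ct^{n-1-ns}(1-x^2)^{n-2-(n-1)s}|x|^{-s}\le C|x|^{-s}.$$
Thus $\nu\in L^\infty_tL^p_x$. Both $\rho$ and the constant $1/2$ are solutions, which proves (a). ∎

### B.2 Integrability of the velocity

Let $f(\rho)=\rho(1-\rho)$. We compare cumulative fluxes, a standard device in one dimension (see, for example, Bressan et al., 2018). Fix an even $\xi\in C_c^\infty(-3,3)$ with integral one. For a bounded weak solution with initial value $1/2$, define on $[0,1]\times[-3,3]$
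$$U(t,x)=\int\xi(y)\int_x^y\rho(t,z)\,dz\,dy+\int_0^t\!\!\int\big(\rho\,\xi'+\nu f(\rho)\xi\big).\tag{B.1}$$
This is the unique continuous function that satisfies, in distributions,
$$\partial_xU=-\rho,\qquad\partial_tU=\partial_{xx}U+\nu f(-\partial_xU),\qquad U(0,x)=-x/2.$$

For a time interval $G=(t_-,t_+)\subset(0,1)$, put
$$r(t)=r_G(t)=\frac1{30}\sqrt{\frac{(t-t_-)(t_+-t)}{|G|}}.$$
Then
$$|r\dot r|\le\tfrac1{1800},\qquad(30r)^2\le t-t_-,\qquad\int_Gr^{-s}\,dt=C_s|G|^{1-s/2}\quad(0\le s<2).\tag{B.2}$$
We say that $\nu$ has a *wall of strength $A$ on $G$* if it is smooth and satisfies $\nu\le-A/r$ in the region $\{t\in G,\ |x|<2r(t)\}$.

**Lemma B.1.** *If $\nu$ has a wall of strength $A$ on $G$, then every such solution satisfies*
$$U(t_+,0)-U(t_-,0)\le C|G|^{1/2}/A,$$
*with an absolute constant $C$.*

*Proof.* Define $\Psi\in C^2(\mathbb R)$ by $\Psi''(y)=\frac\pi4\cos(\pi y/2)1_{\{|y|\le1\}}$ and $\Psi=0$ for $y\ge1$. Then $\Psi(y)=-y$ for $y\le-1$. For $|y|\le1$,
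$$f(-\Psi')=\tfrac14\cos^2(\pi y/2),\qquad|\Psi-y\Psi'|\le\Psi''.$$
The second bound follows by integrating $(\Psi-y\Psi')'=-y\Psi''$ from the nearer endpoint. Consider
$$Z=U-r\Psi(x/r)-\int_{t_-}^t\frac2{Ar}\,d\tau,$$
where $r\Psi(x/r)$ is extended continuously by $x_-$ at $t=t_\pm$. Since $-1\le\partial_xU\le0$, the maximum of $Z(t,\cdot)$ is attained in $|x|\le r(t)$. For $t\in G$, the function $U$ is smooth near such points by interior parabolic regularity.

Let $t_1<t_+$, and suppose that the maximum of $Z$ over $[t_-,t_1]\times[-3,3]$ is attained at a time $t>t_-$. At a maximum point with $|x|\le r$, we have $\partial_xU=\Psi'$ and $\partial_{xx}U\le\Psi''/r$. With $c=\cos(\pi x/(2r))$, this gives the contradiction
$$0\le\partial_tZ\le\frac1r\Big(c-\frac A4c^2-\frac2A\Big)\le-\frac1{Ar}.$$
Therefore $Z\le\max_xZ(t_-,x)=U(t_-,0)$. The claim follows from (B.2). ∎

**A solution that passes the walls.** Let $K\subset[0,1]$ be the Cantor set obtained by repeatedly removing open middle halves. It has $2^{j-1}$ gaps of generation $j\ge1$, each of length $2\cdot4^{-j}$. Its Cantor function $c_K$, extended by zero to negative times, is $1/2$-Hölder continuous.

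Take $\vartheta\in C_c^\infty(0,1)$ with integral one, and $\chi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. Set
$$V(t,x)=\chi(x)\int c_K(t-x^2s)\vartheta(s)\,ds.$$
This is a mollification at time scale $x^2$. Hölder continuity therefore gives, for $x\ne0$,
$$|\partial_xV|\le C,\qquad|\partial_tV|+|\partial_{xx}V|\le C/|x|.$$
By (B.2), $V$ is constant on $\{t\in G,\ |x|\le30r_G(t)\}$ for every gap $G$. Fix $\kappa>0$ with $\kappa|\partial_xV|\le1/4$.

Let $A_j=A_0j^2$, where $A_0\ge1$ will be chosen last. Choose Lipschitz functions $R_j$ such that:

- $R_j(y)=\frac12\exp\big((A_j+1)(|y-2|-4)\big)$ on $[-2,6]$;
- outside $[-2,6]$, we have $\frac14\le R_j\le\frac34$ and $|R_j'|\le1$;
- $R_j=\frac12$ for $|y|\ge30$, and $\int_{-30}^2R_j=\int_2^{30}R_j=15$.

Such functions exist: the integrals of $R_j-\frac12$ over $[-30,-2]$ and $[6,30]$ must take prescribed values in $[-1,1]$ and $[1,3]$, and trapezoids achieve this. The primitive $\Phi_j(y)=-\int_2^yR_j$ equals $-y/2$ for $|y|\ge30$. Define the continuous function
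$$U(t,x)=\begin{cases}\kappa V+r_G\Phi_j(x/r_G),&t\text{ in a gap }G\text{ of generation }j,\\ \kappa V-x/2,&t\in K.\end{cases}$$
For $t\notin K$, put
$$\rho=-\partial_xU\in(0,\tfrac34],\qquad\nu=\frac{\partial_tU-\partial_{xx}U}{f(\rho)}.$$
For $|x|\ge2$ we have $\rho=1/2$ and $\nu=0$. We use these values on the rest of the graph.

For $y=x/r$ with $|y|<30$,
$$\nu=\frac{R_j'+r\dot r\,(\Phi_j+yR_j)}{r\,f(R_j)}.$$
On $[-2,6]$ we have $|\Phi_j+yR_j|\le10R_j$, and on $(-2,2)$ we have $R_j'=-(A_j+1)R_j$. Also $R_j/4\le f(R_j)\le R_j$. Hence $\nu$ has a wall of strength $A_j$ on $G$. Together with the bounds on $V$, we also obtain
$$|\nu|+|\partial_tU|+|\partial_{xx}U|\le\frac{CA_j}{|x|+r_G(t)}\qquad(t\in G).$$
For $1<p<\infty$ and $1\le q<p'$, it follows from (B.2) that
$$\|\nu\|_{L^q_tL^p_x}^q\le C\sum_jA_j^q\,2^{-j(1-q/p')}<\infty.\tag{B.3}$$
The cases $p=1$, $q<\infty$ follow by inclusion.

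The same estimate shows that $\partial_tU$ and $\partial_{xx}U$ are integrable. They are the distributional derivatives, because $U(\cdot,x)$ is Lipschitz for $x\ne0$ and $\rho(t,\cdot)$ is Lipschitz for $t\notin K$. Thus $\rho$ is a bounded weak solution. Its cumulative flux is $U$, and $U(1,0)=\kappa$.

**A solution that is held back.** Let $\nu_n=\nu$ on the gaps of generation at most $n$. On each of the remaining $2^n$ intervals $G$, of length $4^{-n}$, put
$$\nu_n=-A_nr_G^{-1}1_{\{|x|<2r_G\}}.$$
The calculation in (B.3) shows that $\nu_n\to\nu$ in $L^1_tL^2_x$. Lemma A.2 provides solutions $\rho_n$ with velocities $\nu_n$. Their cumulative fluxes $U_n$ satisfy Lemma B.1 on each interval of a finite partition of $[0,1]$. Therefore
$$U_n(1,0)\le C\sum_{j\le n}A_j^{-1}+CA_n^{-1}\le C/A_0,$$
with an absolute constant $C$.

By Lemma A.2 and (B.1), a subsequence converges to a solution $\tilde\rho$ with velocity $\nu$ and $\tilde U(1,0)\le C/A_0$. Choose $A_0>C/\kappa$. Then $\tilde U\ne U$, so $\tilde\rho\ne\rho$. This proves (b). ∎

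### B.3 The endpoint $p=1$, $q=\infty$

We build a nonzero solution out of infinitely fine scales, in the spirit of Depauw (2003). Let $\Gamma=[-L,L]$. All densities and drifts in this construction are odd, and inequalities between them refer to $x>0$. The linear drift-diffusion flow with Neumann conditions preserves oddness and positivity in this sense.

**One step.** Choose a smooth odd $\Xi$ with $1_{[1.1,1.9]}\le\Xi\le1_{[1,2]}$. Choose an odd $B\in C_c^\infty(-30,30)$ with $B(x)=(x-\frac{15}{19})\log20$ on $[1,25]$. Its time-one flow on $[1,2]$ is $x\mapsto20x-15$. Consider
$$\partial_su+\partial_x(1_{\{s<1\}}Bu)=\eta\,\partial_{xx}u,\qquad u(0)=\Xi.$$
For $\eta=0$, the solution is smooth and compactly supported in $x$, and equals $1/20$ on $[7,23]$ for $s\ge1$. By the maximum principle, the solution for $\eta>0$ differs from it by $O(\eta)$, uniformly for $s\le100$ and $L\ge30$. We can therefore fix $0<\eta<1/2$ such that
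$$u(s,x)\ge\tfrac1{25}\Xi(x/10),\qquad1\le s\le100.\tag{B.4}$$

**The hierarchy.** The only time interval of generation zero is $I_0=[0,2\eta]$. An interval $I$ of generation $j$ has length $2\eta\,100^{-j}$. Its left half is divided into $50$ intervals of generation $j+1$, called its children. Let $t_I$ be the midpoint of $I$, and put
$$\beta_I=\eta^{-1}10^jB(10^jx)$$
on the right half of $I$, with $\beta_I=0$ at other times. The right halves have disjoint interiors, so $\beta=\sum_I\beta_I$ belongs to $L^\infty_tL^1_x$.

Let $u_I$ solve $\partial_tu+\partial_x(\beta_Iu)=\partial_{xx}u$, and let $z_I$ solve the heat equation. Both start from $2^{-j}\Xi(10^jx)$ at time $t_I$ and are set to zero before that time. By (B.4) and scaling, each child $I'$ of $I$ satisfies $u_{I'}(t_I)\ge\frac1{50}z_I(t_I)$. After $t_I$, these functions all follow the heat flow. Hence, at all times,
$$\sum_{I'\text{ child of }I}u_{I'}\ge z_I.\tag{B.5}$$

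**Summation.** The maximum principle gives $|u_I|\le C2^{-j}$. Moreover,
$$\frac d{dt}\int_0^Lxu_I\,dx\le\int_0^L\beta_Iu_I\,dx,$$
so this first moment is at most $C2^{-j}100^{-j}$. The same bounds hold for $z_I$. By (A.1), $|k_t(x,y)-k_t(x,-y)|\le C|y|/t$. It follows that
$$|u_I|+|z_I|\le\frac{C2^{-j}}{1+100^j(t-t_I)},\qquad t_I\le t\le1.$$
The $50^j$ midpoints of generation $j$ are at least $2\eta\,100^{-j}$ apart. The sum of these bounds over generation $j$ is therefore at most $C(j+1)2^{-j}$. Thus
$$w=\sum_I(u_I-z_I)=u_{I_0}+\sum_I\Big(\sum_{I'\text{ child of }I}u_{I'}-z_I\Big)$$
converges absolutely and uniformly. Each difference $u_I-z_I$ is continuous and solves (A.2) with data $(0,\beta_Iu_I,0)$. Consequently $w$ is continuous and solves (A.2) with data $(0,h,0)$, where $h=\sum_I\beta_Iu_I$.

By (B.5), $w\ge u_{I_0}$, so $w\not\equiv0$. On the open right half of a child $I'$ of $I$, we have $z_I=0$, and hence $w\ge u_{I'}$. It follows that $|h|\le|\beta||w|$.

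Multiply $w$ and $h$ by a positive constant so that $|w|\le1/4$. Set
$$f(\rho)=\rho(1-\rho)|\rho-\tfrac12|,\qquad\nu=\frac h{f(\frac12+w)}\,1_{\{w\ne0\}}.$$
Then $f\in\mathcal F_1$ and $|\nu|\le\frac{16}3|\beta|$. Both $1/2$ and $1/2+w$ are bounded weak solutions, which proves (c).

Every triple that violates (2.4) falls under (a), (b) or (c). Together with Theorem 2.2, this proves the last assertion of Theorem 3.1. ∎
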